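# Entropy bounds and a square root law for weak vector equilibrium and fixed point problems under a Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection method of Wang, Zhang and Huang for strong vector equilibrium and fixed point problems relies on a directedness assumption and on a strong Minty problem. We measure the cost of passing to the weak problems without directedness. The bifunction is $F(x)(y-x)$ with $F$ bounded and Lipschitz, and the feasible set is a bounded closed convex subset of a Hilbert space of arbitrary dimension. Some fixed point of a $*$-nonexpansive mapping is assumed to solve the weak Minty problem. For every closed convex pointed solid cone of dimension $m\ge4$, we bound the best accuracy attainable with a given number of evaluations from above and below by covering numbers of ellipsoids in an order interval. The bounds differ by at most a power of $\log m$, and they match for three classical cones. For small $\varepsilon$, the logarithm of the number of evaluations needed has exact order $\sqrt m\,\varepsilon^{-2}$ for the orthant, $m^{3/4}\varepsilon^{-2}$ for the positive semidefinite cone, and $m\,\varepsilon^{-2}$ for the Lorentz cone. The lower bounds hold for randomized methods, on compact sets, and without a fixed point constraint.

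**MSC:** 65K15; 90C33; 90C60; 41A46

**Keywords:** Vector equilibrium problem; Fixed point problem; Minty condition; Oracle complexity; Metric entropy

## 1 Introduction

Consider a closed convex subset $X$ of a real Hilbert space $\mathcal H$ and an $m$-dimensional real space $Z$, ordered by a closed convex pointed cone $C$ with nonempty interior. For $f:X\times X\to Z$, the weak vector equilibrium problem [1] asks for $x^*\in X$ with

$$\text{(WVEP)}\qquad f(x^*,y)\notin-\operatorname{int}C,\quad\forall y\in X.$$

The strong problem requires $f(x^*,y)\in C$ instead. Their Minty, or dual, counterparts (see [2, 3]) are

$$\text{(WMVEP)}\qquad f(y,x^*)\notin\operatorname{int}C,\quad\forall y\in X,$$

$$\text{(MVEP)}\qquad f(y,x^*)\in-C,\quad\forall y\in X.$$

For scalar problems, a Minty solution is an effective substitute for monotonicity. Solodov and Svaiter [4] in 1999 and Iusem and Sosa [5] in 2003 based projection methods on it. In 2015, Dang and Lan [6] obtained the bound $O(\varepsilon^{-2})$ for Lipschitz variational inequalities with a Minty solution. Recently, Anagnostides, Farina, Sandholm and Zhang [7] gave an algorithm that is polynomial in the dimension and in $\log(1/\varepsilon)$. They also showed that finding the Minty solution itself is exponentially hard. Without a Minty solution there is no dimension-free bound, by the lower bounds for Brouwer fixed points [8, 9].

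In 2022, Wang, Zhang and Huang [10] extended the method of [5] to common solutions of a strong vector equilibrium problem and the fixed point problem of a $*$-nonexpansive mapping $S$. Their assumption (A4) makes each set $f(X,y)$ upward directed. Under it, and under continuity and convexity conditions, their method converges on compact sets whenever a fixed point of $S$ solves (MVEP). Their theorem treats all closed convex pointed cones alike.

We ask how far this can be carried over to (WVEP) when directedness is dropped and (MVEP) is replaced by (WMVEP). On a compact set, exhaustive search finds approximate solutions, so the question is one of cost. We study the Lipschitz vector variational inequalities described by (B1)–(B3) in Sect. 2. The cost turns out to be finite in every dimension, exponential in $\varepsilon^{-2}$, and sensitive to the cone.

Fix $e\in\operatorname{int}C$. Let $\theta_j$ be the infimum of all $t$ such that every centered ellipsoid in the order interval $[-e,e]$ can be covered by $2^{2^j}$ translates of $t[-e,e]$, and put $h_j=2^j\theta_j$. Let $\varepsilon_n$ be the best accuracy that $2^n$ evaluations can guarantee. For $m\ge4$ we prove, with absolute constants, that

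$$\frac1n\max_{2^j\le n}h_j\ \lesssim\ \varepsilon_n^2\ \lesssim\ \frac1n\Big(\sum_{2^j\le n}h_j^{2/3}\Big)^{3/2}.\tag{1.1}$$

For $n\ge m$, it follows that $n\varepsilon_n^2$ has order between $\sqrt m$ and $m$. The orthant attains the first value and the Lorentz cone the second. For the orthant we find the order of $\varepsilon_n$ for all $n$. We know of no published bounds that describe this dependence on the cone.

Section 2 fixes the model and collects the tools. Section 3 proves the upper bound, then the lower bound, and evaluates them for particular cones.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Logarithms have base 2. The closed unit ball of a space $Y$ is $B_Y$, and $P_D$ is the metric projection onto $D$.

Let $\Xi$ be the set of linear functionals $\xi$ on $Z$ with $\xi\ge0$ on $C$ and $\xi(e)=1$. It is compact and convex, of dimension $m-1$. Put

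$$\varphi(z)=\max_{\xi\in\Xi}\xi(z),\qquad\|z\|=\max_{\xi\in\Xi}|\xi(z)|.$$

Then $B_Z=[-e,e]$ and $B_{Z^*}=\operatorname{conv}(\Xi\cup-\Xi)$. The function $\varphi$ is sublinear and 1-Lipschitz, and $\varphi(z+te)=\varphi(z)+t$. Moreover, $z\notin-\operatorname{int}C$ if and only if $\varphi(z)\ge0$.

The ellipsoids in the definition of $\theta_j$, $j\ge0$, are the sets $u(B_H)$, where $H$ is a Hilbert space and $u:H\to Z$ is linear with $\|u\|\le1$. It suffices to consider finite-dimensional $H$. The $\theta_j$ are positive, nonincreasing and at most 1. The segment joining $-e$ to $e$ shows that $\theta_0\ge1/2$.

**Definition 2.1** An *instance* consists of data satisfying the following conditions.

(B1) $X\subseteq\mathcal H$ is nonempty, closed and convex, with diameter at most 1. The mapping $S$ assigns to each $x\in X$ a nonempty closed convex subset of $X$. It is $*$-nonexpansive, that is, $Tx=P_{S(x)}x$ is nonexpansive.

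(B2) $f(x,y)=F(x)(y-x)$, where the linear operators $F(x):\mathcal H\to Z$ satisfy $\|F(x)\|\le1$ and $\|F(x)-F(x')\|\le\|x-x'\|$.

(B3) Some $x^*\in\operatorname{Fix}(S)$ solves (WMVEP). Equivalently, $Tx^*=x^*$ and $\varphi(F(y)(y-x^*))\ge0$ for all $y\in X$.

The numerical bounds in (B1) and (B2) are normalizations. Define the residual

$$\operatorname{res}(x)=\max\Big\{\|x-Tx\|,\ -\inf_{y\in X}\varphi(f(x,y))\Big\}\le1.$$

Thus $\operatorname{res}(x)\le\varepsilon$ means that $d(x,S(x))\le\varepsilon$ and $f(x,y)+\varepsilon e\notin-\operatorname{int}C$ for all $y\in X$.

**Definition 2.2** A *method* knows $X$, $C$ and $e$. A query at $x\in X$ returns $F(x)$ and $Tx$, and only queries are counted. Let $\varepsilon_n$ be the infimum of all $\varepsilon$ such that, for every $\mathcal H$ and $X$, some deterministic method with at most $2^n$ queries returns a point of residual at most $\varepsilon$ on every instance. Define $\varepsilon_n^{\rm ran}\le\varepsilon_n$ in the same way for randomized methods that succeed with probability at least $3/4$ on every instance.

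We use the vector projected gradient step of [11],

$$y(x)=\operatorname*{argmin}_{y\in X}\big\{\varphi(F(x)(y-x))+\|y-x\|^2\big\}.$$

**Lemma 2.1** *Let $y=y(x)$ and $r=\|x-y\|$. Then*

$$\operatorname{res}(y)\le3r+\|x-Tx\|\qquad\text{and}\qquad r^2\le\|F(y)(x-x^*)\|.$$

*Proof* Optimality of $y$ gives

$$\varphi(F(x)(z-x))-\varphi(F(x)(y-x))\ge2\langle x-y,z-y\rangle,\quad\forall z\in X.\tag{2.1}$$

By sublinearity, $\varphi(F(x)(z-y))\ge-2r$, so $\varphi(F(y)(z-y))\ge-3r$. Also $\|y-Ty\|\le\|x-Tx\|+2r$. This proves the first inequality.

Taking $z=x$ in (2.1) and using (B2) gives $\varphi(F(y)(y-x))\le-r^2$. Hence, by (B3),

$$0\le\varphi(F(y)(y-x^*))\le-r^2+\|F(y)(x-x^*)\|.\qquad\square$$

Three known theorems are needed.

**Theorem 2.1** (Artstein, Milman and Szarek [12]) *There is an absolute constant $b\ge1$ with the following property. Let $u:H\to Z$ be a bounded linear operator on a Hilbert space. If one of the sets $u(B_H)$ and $u^*(B_{Z^*})$ can be covered by $N$ balls of radius $t$, then the other can be covered by at most $N^b$ balls of radius $bt$.*

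**Theorem 2.2** ([13–15]) *Let $u:H\to\ell_\infty^N$ be a linear operator on a Hilbert space with $\|u\|\le1$, and let $1\le k\le N$. Then $u(B_H)$ can be covered by $2^k$ balls of radius*

$$\lesssim\min\Big\{1,\sqrt{k^{-1}\log(2N/k)}\Big\}.$$

*This order is exact for the identity $\ell_2^N\to\ell_\infty^N$.*

**Theorem 2.3** (Rubinstein [9]; see also [16, Sect. 1.4]) *There are absolute constants $L_0$ and $\delta\in(0,1/8]$ such that every $N$ admits a dimension $d$ with the following property. Let $Q\subset\mathbb R^d$ be the centered cube of Euclidean diameter 1. No randomized method with at most $N$ evaluations finds, with probability at least $2/3$ for every $L_0$-Lipschitz $g:Q\to Q$, a point $w$ with $\|w-g(w)\|\le\delta$.*

## 3 Main results

We begin with the upper bound. Fix an integer $J\ge0$, and for $0\le j\le J$ put

$$\rho_j=2^{(j-J)/2},\qquad\omega_j=\sum_{i=j}^J\rho_i\theta_i,\qquad\Lambda=\Big(\sum_{i=0}^Jh_i^{2/3}\Big)^{3/2},\qquad\beta^2=2^{-J}\Lambda.$$

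Set $\Omega=\sum_j(\rho_j\omega_j)^{2/3}$ and $\eta_j=(\rho_j\omega_j)^{2/3}/\Omega$, so that $\sum_j\eta_j=1$. Define

$$d_0=\rho_0,\qquad d_{j+1}=\rho_j/\sqrt{\eta_j}\quad(0\le j\le J).$$

Then $d_{J+1}\ge1$, and

$$\sum_{j=0}^J\frac{2^j}{d_j^2}\le3\cdot2^J,\qquad\sum_{j=0}^Jd_{j+1}\omega_j\lesssim\beta^2,\qquad\rho_0\le2\omega_0\lesssim\beta.\tag{3.1}$$

The first estimate follows by substitution. The second sum equals $\Omega^{3/2}$. Since $\rho_j\omega_j=2^{-J}\sum_{i=j}^J2^{(j-i)/2}h_i$, subadditivity of $t^{2/3}$ gives $\Omega\lesssim(2^{-J}\Lambda)^{2/3}$. For the third estimate, use $\theta_0\ge1/2$ and

$$\sum_{i=0}^J2^{i/2}\theta_i\le\sum_{i\ge0}\min\{2^{i/2},\Lambda2^{-i/2}\}\lesssim\sqrt\Lambda.$$

The next lemma is a chaining argument in the manner of Dudley [17].

**Lemma 3.1** *Put $\kappa=10b+2$. For every bounded linear $u:\mathcal H\to Z$ there are sets $V_j(u)$ of unit vectors and sets $W_j(u)\subset Z$, $0\le j\le J$, each with at most $2^{O(2^j)}$ elements, such that the following holds. If $\|w\|\le1$ and $\langle v,w\rangle<\rho_i$ for all $i$ and all $v\in V_i(u)$, then*

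$$d(uw,W_j(u))\le\kappa\|u\|\omega_j\quad(0\le j\le J),\qquad\|uw\|\le\kappa\|u\|\omega_0.$$

*Proof* The case $u=0$ is trivial, so by scaling assume $\|u\|=1$. Let $W_j$ be a $2\rho_j\theta_j$-net of $u(\rho_jB_{\mathcal H})$ with at most $2^{2^j}$ points. By Theorem 2.1, $K=u^*(B_{Z^*})$ has a $2b\theta_j$-net $N_j$ with at most $2^{b2^j}$ points. Let $V_j$ consist of the normalized nonzero vectors of $N_j$ and, for $j\ge1$, of $N_j-N_{j-1}$.

Given $p\in K$, choose $p_i\in N_i$ with $\|p-p_i\|\le2b\theta_i$. Since $\rho_J=1$,

$$\langle p,w\rangle\le\rho_j\|p_j\|+\sum_{i=j+1}^J\rho_i\|p_i-p_{i-1}\|+\|p-p_J\|\le\rho_j\|p\|+10b\,\omega_j.$$

By the separation theorem,

$$d\big(uw,u(\rho_jB_{\mathcal H})\big)=\sup_{p\in K}\big(\langle p,w\rangle-\rho_j\|p\|\big)\le10b\,\omega_j.$$

This gives the first assertion. For the second, take $j=0$ and use $\rho_0\le2\omega_0$. $\square$

We first describe a procedure that receives advice about $x^*$, and remove the advice afterwards. It maintains a closed convex set $D$ and its *center* $x=P_Dx^0$, as in the shrinking projection method [18]. The center is recomputed after every update of $D$. The procedure also stores earlier centers $a_0,\dots,a_J$, and we use the convention $F(a_{J+1})=0$.

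A *$u$-cut of level $i$* is a vector $v\in V_i(u)$ with $\langle v,x^*-x\rangle\ge\rho_i$. Applying it replaces $D$ by $\{z\in D:\langle v,z-x\rangle\ge\rho_i\}$.

**Algorithm 3.1**

**Step 0.** Take $x^0\in X$, set $D=X$ and $j=J$, and go to Step 2.

**Step 1.** If $\|x-a_j\|\le d_j$ for all $j\le J$, go to Step 4. Otherwise let $j$ be the largest index for which this fails.

**Step 2.** Set $a_0=\dots=a_j=x$ and $u=F(a_j)-F(a_{j+1})$. As long as a $u$-cut exists, apply one.

**Step 3.** Choose $\zeta\in W_j(u)$ with $\|u(x^*-x)-\zeta\|\le\kappa\|u\|\omega_j$. Replace $D$ by

$$\{z\in D:\|u(z-x)-\zeta\|\le\kappa\|u\|\omega_j\}$$

and go to Step 1.

**Step 4.** Let $y=y(x)$. If an $(F(y)-F(a_0))$-cut exists, apply one and go to Step 1.

**Step 5.** If $\|x-Tx\|>2\rho_0$, replace $D$ by $\{z\in D:\|z-Tx\|\le\|z-x\|\}$ and go to Step 1. Otherwise return $y$.

Give weight $2^i$ to a cut of level $i$, weight $2^j$ to the update in Step 3, and weight 1 to the update in Step 5.

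**Proposition 3.1** *Algorithm 3.1 is well defined. It stops after updates of total weight at most $5\cdot2^J$, and its output satisfies $\operatorname{res}(y)\lesssim\beta$.*

*Proof* Every update keeps $x^*$ in $D$, and the point $\zeta$ exists by Lemma 3.1. The sets $D$ decrease, so a center $x$ and any later center $x'$ satisfy

$$\|x'-x\|^2\le\|x'-x^0\|^2-\|x-x^0\|^2.$$

Hence the squared displacements of the center over nonoverlapping time intervals sum to at most 1.

A cut of level $i$ moves the center by at least $\rho_i$, and an update in Step 5 moves it by at least $\rho_0$. These updates therefore have total weight at most $2^J$. Step 1 selects $j$ only if the center has moved by more than $d_j$ since $a_j$ was last set, and $a_j$ is then reset. This happens at most $d_j^{-2}$ times. By (3.1), the updates in Step 3, including the initial one, have total weight at most $4\cdot2^J$. Each loop contains an update, so the procedure stops.

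Whenever Step 1 is entered,

$$\|(F(a_i)-F(a_{i+1}))(z-x^*)\|\le2\kappa d_{i+1}\omega_i,\qquad z\in D,\ 0\le i\le J.\tag{3.2}$$

Indeed, Step 2 with index $j$ makes the differences with $i<j$ zero and leaves those with $i>j$ unchanged. For $i=j$ we have $\|u\|\le d_{j+1}$, by the maximality of $j$ if $j<J$ and by $d_{J+1}\ge1$ if $j=J$. Step 3 then gives (3.2) for $i=j$.

At termination put $r=\|x-y\|$. Then $\|F(y)-F(a_0)\|\le r+\rho_0$, and this operator admits no cut. Lemmas 2.1 and 3.1, together with (3.1) and (3.2), yield

$$r^2\le\kappa(r+\rho_0)\omega_0+2\kappa\sum_{i=0}^Jd_{i+1}\omega_i\lesssim r\beta+\beta^2.$$

Thus $r\lesssim\beta$ and $\operatorname{res}(y)\le3r+2\rho_0\lesssim\beta$. $\square$

**Theorem 3.1** *For all $m\ge1$ and $n\ge1$,*

$$\varepsilon_n^2\lesssim\frac1n\Big(\sum_{2^j\le n}h_j^{2/3}\Big)^{3/2}.$$

*Proof* Algorithm 3.1 uses $x^*$ only to select the next update or to stop. Given the earlier updates, there are at most $2^{A2^i}$ candidates of weight $2^i$, for an absolute constant $A$. They can be listed from the values of $F$ and $T$ at the centers so far and at $y(x)$.

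Consider all sequences of candidate updates, whether or not they retain $x^*$. Since $\sum_i4^{-2^i}\le1/2$, the sum of $2^{-(A+2)\cdot\text{weight}}$ over these sequences is at most 2. So at most $2\cdot2^{5(A+2)2^J}$ of them have weight at most $5\cdot2^J$.

Follow all of the latter, abandoning a sequence if $D$ becomes empty. After each sequence, query $x$ and $y(x)$. Return the queried point of least residual; the residual of a point is determined by the answer at that point. The run in Proposition 3.1 is among those followed. Hence residual $\lesssim\beta$ is reached with at most $2^{A'2^J}$ queries, for an absolute constant $A'\ge1$.

If $n\ge A'$, take the largest $J$ with $A'2^J\le n$. If $n<A'$, use $\varepsilon_n\le1$ and $h_0\ge1/2$. $\square$

We turn to the lower bound and assume $m\ge4$. The construction reserves two dimensions of $Z$ for locating a node of a tree. The remaining dimensions distinguish the children of that node.

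Take an affine map $\pi$ of the hyperplane $\{\xi:\xi(e)=1\}$ onto $\mathbb R^2$. Choose a triangle $\Gamma\subseteq\Xi$ for which $\pi(\Gamma)$ has maximal area. After an affine change of coordinates, $\pi(\Gamma)$ is equilateral and inscribed in the unit circle. Maximality gives $\pi(\Xi)\subseteq-2\pi(\Gamma)$. Define a linear map $\iota:\mathbb R^2\to Z$ by $\xi(\iota s)=\langle\pi(\xi),s\rangle$ for $\xi\in\Xi$, and put $\Xi_0=\Xi\cap\pi^{-1}(0)$. Then

$$\|\iota s\|\le2\|s\|,\qquad\varphi(\iota s)\ge\tfrac12\|s\|,\qquad\Xi\subseteq3\Xi_0-2\Gamma.\tag{3.3}$$

For the inclusion, given $\xi\in\Xi$, choose $\bar\xi\in\Gamma$ with $\pi(\xi)=-2\pi(\bar\xi)$. Then $(\xi+2\bar\xi)/3\in\Xi_0$.

**Definition 3.1** A *$(k,t)$-code* consists of a Euclidean space $H_0$, a linear map $u:H_0\to Z$ with $\|u\|\le1$, and $2^k$ pairs $(c_\sigma,\xi_\sigma)\in B_{H_0}\times\Xi_0$ such that

$$\xi_\sigma(uc_\sigma)\ge0,\qquad\xi_\sigma\big(u(c_\sigma-c_{\sigma'})\big)\ge t\quad(\sigma'\ne\sigma).$$

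For $k\ge1$, let $\mu(k)\in[0,2]$ be the supremum of the $t$ for which such a code exists.

The next proof uses the familiar comparison of local and global entropy; see, for example, [19].

**Lemma 3.2** *Let $M=\max_{1\le k\le n}k\mu(k)$. Then $h_j\lesssim M$ whenever $2^j\le n$.*

*Proof* Let $u:H\to Z$ be a linear map on a Euclidean space with $\|u\|\le1$, and put $K_0=u^*(\Xi_0)\subseteq B_H$.

(I) *A local packing gives a code.* Let $0<t\le2$ and $a\in K_0$. Suppose that $2^k$ points $p_\sigma=u^*\xi_\sigma$, $\xi_\sigma\in\Xi_0$, lie within $2t$ of $a$ and have mutual distances greater than $t$. On $H\times\mathbb R$ define

$$c_\sigma=\Big(\frac{p_\sigma-a}{4t},\frac{\|p_\sigma-a\|^2}{8t^2}\Big),\qquad\tilde u(w,s)=uw-(\langle a,w\rangle+ts)e.$$

Then $\|c_\sigma\|\le1$, $\|\tilde u\|\le4$, and

$$\xi_\sigma(\tilde uc_{\sigma'})=\frac{\|p_\sigma-a\|^2-\|p_\sigma-p_{\sigma'}\|^2}{8t}.$$

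So $\tilde u/4$ gives a $(k,t/32)$-code.

(II) *We have $M\ge1/128$.* Since $m\ge4$, some $z\in Z$ of norm 1 is annihilated by $\Gamma$. The centroid of $\Gamma$ lies in $\Xi_0$ and vanishes at $z$. By (3.3), some $\xi\in\Xi_0$ has $|\xi(z)|=1/3$. Apply (I) to the map $s\mapsto sz$ with $k=1$ and $t=1/4$.

(III) *Covering.* Let $N(t)$ be the least number of balls of radius $t$, centered in $K_0$, that cover $K_0$. Suppose that $64M/n\le t\le2$, and put $k=\lceil64M/t\rceil\le n$. A packing as in (I) would give $k\mu(k)\ge2M$, which is impossible. A maximal separated set is a net, so

$$N(t)\le2^{\lceil64M/t\rceil}N(2t).$$

Also $N(t)=1$ for $t\ge2$. Iterating and using (II), we obtain $\log N(t)\lesssim M/t$ for $64M/n\le t\le1$.

By (3.3), every point of $u^*(B_{Z^*})$ has the form

$$\lambda(3p-2\bar p)-(1-\lambda)(3p'-2\bar p'),$$

with $p,p'\in K_0$, $\bar p,\bar p'\in u^*(\Gamma)$ and $\lambda\in[0,1]$. The data $\bar p,\bar p',\lambda$ involve only five bounded real parameters. Hence $u^*(B_{Z^*})$ has an $O(t)$-net whose size has logarithm $\lesssim M/t+\log(2/t)\lesssim M/t$. By Theorem 2.1, so does $u(B_H)$.

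Take $t=AM2^{-j}$ with a sufficiently large absolute constant $A\ge64$. If $t\le1$, the last net has at most $2^{2^j}$ points, so $\theta_j\lesssim t$. If $t>1$, this inequality is trivial. $\square$

Fix a $(k,t)$-code with $t>0$ and an integer $q\ge1$. The *nodes* are the words of length at most $q$ in the $2^k$ letters $\sigma$, and the *leaves* are the words of length $q$. Write $v\preceq\ell$ if $v$ is a prefix of $\ell$.

Let $E$ be the orthogonal sum of one copy of $\mathbb R\times H_0$ for each node. Denote the components of $x\in E$ by $(x_v,x^v)$. For a leaf $\ell$, define $z_\ell\in E$ by $(z_\ell)_v=1$ if $v\preceq\ell$ and $(z_\ell)^v=c_\sigma$ if $v\sigma\preceq\ell$, all other components being zero. Put

$$\Delta=\operatorname{conv}\{z_\ell\},\qquad R=\sqrt{2q+1}.$$

Then $\Delta\subseteq RB_E$. For $x\in\Delta$, the numbers $x_\ell$ form a probability distribution on the leaves. The number $x_v$ is the mass of the leaves extending $v$, and $x^v=\sum_\sigma x_{v\sigma}c_\sigma$.

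**Lemma 3.3** *There are linear maps $A(x):E\to Z$, $x\in\Delta$, with $\|A(x)\|\lesssim1$ and $\|A(x)-A(x')\|\lesssim\|x-x'\|$, such that*

$$\varphi\big(A(x)(z_\ell-x)\big)\ge t/8\qquad\text{whenever }x_\ell\le3/4.$$

*Proof* For $\tau\in[1/2,1)$, the nodes with $x_v>\tau$ form a path starting at the empty word. Let $v(x,\tau)$ be its last node. Put $I_1=[\frac12,\frac58]$, $I_2=[\frac58,\frac34]$ and $I_3=[\frac34,\frac78]$. With $|\cdot|$ denoting Lebesgue measure, define

$$\alpha^i_v(x)=8\,\big|\{\tau\in I_i:v(x,\tau)=v\}\big|.$$

Each $\alpha^i(x)$ is a probability vector on the nodes. With $\chi_i(s)=8|I_i\cap(-\infty,s)|$, we have

$$\alpha^i_v(x)=\chi_i(x_v)-\max_\sigma\chi_i(x_{v\sigma}),$$

where the maximum is zero at a leaf. Every node has at most one parent, so $\alpha^i$ is 16-Lipschitz in the Euclidean norm. Define

$$A(x)y=64\,\iota\Big(\sum_v\alpha^1_v(x)y_v,\ \sum_v\alpha^2_v(x)y_v\Big)+u\Big(\sum_v\alpha^3_v(x)y^v\Big).$$

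The norm and Lipschitz bounds follow from the Cauchy–Schwarz inequality.

For $y=z_\ell-x$, write this expression as $64\,\iota(s_1,s_2)+\zeta$. Then $\|\zeta\|\le2$. If $|s_1|$ or $|s_2|$ is at least $1/8$, then (3.3) gives $\varphi(A(x)y)\ge4-2\ge t/8$. There are three cases.

(i) *The leaf $\ell$ does not extend $v(x,5/8)$.* Then it extends no $v(x,\tau)$ with $\tau\in I_1$. These nodes have mass greater than $1/2$, so $s_1\le-1/2$.

(ii) *The leaf $\ell$ extends $v(x,5/8)$, and some node has mass in $(3/4,7/8]$.* For $\tau\in I_2$, the node $v(x,\tau)$ is then a prefix of $\ell$ and has mass at most $7/8$. So $s_2\ge1/8$.

(iii) *The leaf $\ell$ extends $v(x,5/8)$, and no node has mass in $(3/4,7/8]$.* Then $v(x,\tau)$ is the same node $v\preceq\ell$ for all $\tau\in I_3$, and $x_v>7/8$. Since $x_\ell\le3/4$, we have $v\sigma\preceq\ell$ for some $\sigma$, and $x_{v\sigma}\le3/4$. The functional $\xi_\sigma\in\Xi_0$ vanishes on the range of $\iota$. Therefore

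$$\begin{aligned}\varphi(A(x)y)\ge\xi_\sigma(\zeta)&=(1-x_v)\,\xi_\sigma(uc_\sigma)+\sum_{\sigma'}x_{v\sigma'}\,\xi_\sigma\big(u(c_\sigma-c_{\sigma'})\big)\\&\ge t(x_v-x_{v\sigma})\ge t/8.\qquad\square\end{aligned}$$

Thus a single operator $A(x)$ satisfies the weak Minty inequality, with a margin, toward all but at most one of the points $z_\ell$. This allows us to hide the solution.

**Theorem 3.2** *For all $m\ge4$ and $n\ge1$,*

$$(\varepsilon_n^{\rm ran})^2\gtrsim\frac1n\max_{2^j\le n}h_j.$$

*The bound holds already for instances in which $\mathcal H$ is finite-dimensional, $X$ is compact, $S$ is the identity, and $x^*$ also solves the strong vector equilibrium problem.*

*Proof* By Lemma 3.2, it suffices to prove $(\varepsilon_n^{\rm ran})^2\gtrsim kt/n$ for each $(k,t)$-code with $1\le k\le n$ and $t>0$. Take $q=\lceil(n+5)/k\rceil$. Then there are at least $2^{n+5}$ leaves, and $R^2\lesssim n/k$. Put $\lambda=\sqrt{t/8}\le1$, and take $d$ and $Q$ from Theorem 2.3 with $N=2^n$.

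(I) *The instances.* Let $B$ be the unit ball of $\mathbb R^d$. For an $L_0$-Lipschitz $g:Q\to Q$, set

$$G(w)=\lambda P_B\big(w/\lambda-g(P_Q(w/\lambda))\big).$$

This map is $(1+L_0)$-Lipschitz and bounded by $\lambda$. The vector $G(w)$ is a nonnegative multiple of $w-\lambda g(P_Q(w/\lambda))$, and $\|g\|\le1/2$. Hence

$$\langle G(w),w\rangle\ge-\tfrac\lambda2\|G(w)\|\ge-t/16.\tag{3.4}$$

Let $\psi_\ell(x)=\min\{1,\max\{0,3-4x_\ell\}\}$. For each $x\in\Delta$, at most one leaf has $\psi_\ell(x)\ne1$. On $X=\Delta\times RB$ define

$$F_0(x,w)(y,y')=-A(x)y+\langle G(w),y'\rangle e,\qquad F_\ell(x,w)=\psi_\ell(x)F_0(x,w).$$

Put $x^*=(z_\ell,0)$. By Lemma 3.3 and (3.4),

$$\varphi\big(F_\ell(x,w)((x,w)-x^*)\big)=\psi_\ell(x)\big[\varphi(A(x)(z_\ell-x))+\langle G(w),w\rangle\big]\ge0.$$

So (B3) holds with $S$ the identity. Since $F_\ell(x^*)=0$, the point $x^*$ also solves the strong problem.

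An absolute constant $L\ge1$ bounds both the norm and the Lipschitz constant of $F_\ell$, and $\operatorname{diam}X\le3R$. Replacing $X$ by $X/(3R)$ and $F_\ell$ by $F_\ell(3R\,\cdot)/(3RL)$ gives an instance in the sense of Definition 2.1. This divides the bifunction by $9LR^2$. We keep the original coordinates and put

$$\varepsilon=\frac{\delta\lambda}{18LR},\qquad\text{so that}\quad\varepsilon^2\gtrsim\frac{kt}n.$$

(II) *Approximate solutions.* Suppose that $(x,w)$ has residual at most $\varepsilon$ in the rescaled instance and that $\psi_\ell(x)=1$. If $G(w)\ne0$, test with the point $(x,w')$, where $w'=-RG(w)/\|G(w)\|$. By (3.4),

$$-9LR^2\varepsilon\le\langle G(w),w'-w\rangle\le-\tfrac R2\|G(w)\|.$$

In all cases, therefore, $\|G(w)\|\le\delta\lambda$. Put $\bar w=P_Q(w/\lambda)$. Since $\delta<1$ and $g(\bar w)\in Q$,

$$\|\bar w-g(\bar w)\|\le\|w/\lambda-g(\bar w)\|\le\delta.\tag{3.5}$$

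(III) *Simulation.* Suppose that a randomized method reaches residual $\varepsilon$ with at most $2^n$ queries and with probability at least $3/4$ on all these instances. Given $g$, run it for at most $2^n$ queries, answering with $F_0$. Each answer costs one value of $g$.

Fix the random choices of the method. For all but at most $2^n+1$ leaves, $\psi_\ell=1$ at every query and at the output. For these leaves, the simulated run is also the run on $F_\ell$. Now choose $\ell$ uniformly and independently. With probability at least $3/4-1/16>2/3$, the simulated output satisfies the hypotheses of (II), and so (3.5) holds. This contradicts Theorem 2.3. $\square$

*Remark 3.1* These instances satisfy the assumptions (A1)–(A3) of [10]. Step 2 of the algorithm in [10] is a global maximization, which is more powerful than a query. When a fixed point constraint is present, the lower bound survives scalarized steps of this kind.

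To see this, take $d=1$, $g\equiv1/2$ and $S(x,w)=\{(x,0)\}$. A point of residual at most $\varepsilon$ has $|w|\le3R\varepsilon\le\delta\lambda$. This is incompatible with (3.5), so the point must have $\psi_\ell\ne1$.

Now allow a second kind of query. It specifies a point $p$, a compact set $X'\subseteq X$ containing $p$, and a continuous positively homogeneous $\gamma:Z\to\mathbb R$. It returns some maximizer of $\gamma(f(\cdot,p))$ on $X'$. The maximum is nonnegative and $0\le\psi_\ell\le1$, so a fixed maximizer for $F_0$ is a valid answer for all leaves but at most one. The count in (III) then bounds the success probability by $1/16$.

Theorems 3.1 and 3.2 together give (1.1). We now evaluate the bounds.

**Corollary 3.1** *Let $m\ge4$. The two outer expressions in (1.1) differ by a factor $\lesssim(\log m)^{3/2}$. Moreover, for $n\ge m$,*

$$\sqrt m/n\lesssim(\varepsilon_n^{\rm ran})^2\le\varepsilon_n^2\lesssim m/n.$$

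*Proof* For $0<\lambda\le1$, the ball $B_Z$ can be covered by at most $(3/\lambda)^m$ balls of radius $\lambda$. Refining a cover in this way gives $h_{j+1}\le\frac38h_j$ when $2^j\ge4m$. Also $h_{j+1}\le2h_j$ for all $j$. With $j_0=\lfloor\log m\rfloor$, it follows that

$$\sum_{j\ge j_0}h_j^{2/3}\lesssim h_{j_0}^{2/3}.\tag{3.6}$$

This proves the first assertion. Together with $h_j\le2^j$, it also proves the upper bound $m/n$.

If an ellipsoid $\mathcal E$ satisfies $\mathcal E\subseteq B_Z\subseteq a\mathcal E$, comparison of volumes gives $2^{2^{j_0}}\theta_{j_0}^m\ge a^{-m}$. Hence

$$h_{j_0}\ge m/(4a).\tag{3.7}$$

John's theorem allows $a=\sqrt m$. $\square$

**Corollary 3.2** *Let $m\ge4$. The following estimates hold for both $\varepsilon_n$ and $\varepsilon_n^{\rm ran}$.*

(i) *For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$,*

$$\varepsilon_n^2\asymp\begin{cases}\min\Big\{1,\sqrt{n^{-1}\log(2m/n)}\Big\},&1\le n\le m,\\[2pt]\sqrt m/n,&n\ge m.\end{cases}$$

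(ii) *For the cone of real positive semidefinite $s\times s$ matrices, with $m=s(s+1)/2$ and $e$ the identity matrix, $\varepsilon_n^2\asymp m^{3/4}/n$ for $n\ge m$.*

(iii) *For the Lorentz cone $\{(z_0,z'):z_0\ge\|z'\|_2\}$ with $e=(1,0)$, $\varepsilon_n^2\asymp m/n$ for $n\ge m$.*

*Proof* (i) Here $Z=\ell_\infty^m$. By Theorem 2.2,

$$h_j\asymp\min\Big\{2^j,\sqrt{2^j\log(2m/2^j)}\Big\}\qquad(2^j\le m).$$

For $2^j\le n\le m$ we have $\log(2m/2^j)\le(1+\log(n/2^j))\log(2m/n)$. So the sum in (1.1) is bounded by a constant multiple of its last term. For $n>m$, use (3.6) as well.

(ii) The norm of $Z$ is the spectral norm. The Frobenius ball gives $a=\sqrt s$ in (3.7), so $h_{j_0}\gtrsim s^{3/2}$. The spectral norm of $z$ is within a factor 2 of the maximum of $|\langle zv,v\rangle|$ over a $1/4$-net of the unit sphere with at most $9^s$ points. Theorem 2.2 therefore gives $h_j\lesssim\sqrt{s2^j}$ for $2^j\le m$. By (3.6), the upper bound in (1.1) is $\lesssim\sqrt{sm}/n$. Finally, $\sqrt{sm}\asymp s^{3/2}\asymp m^{3/4}$.

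(iii) The norm of $Z$ is $|z_0|+\|z'\|_2$. Use (3.7) with $a=\sqrt2$, and the upper bound of Corollary 3.1. $\square$

In particular, there is an absolute $c>0$ such that, for $\varepsilon\le cm^{-1/4}$, the logarithm of the number of queries needed for residual $\varepsilon$ has order $\sqrt m\,\varepsilon^{-2}$, $m^{3/4}\varepsilon^{-2}$ and $m\,\varepsilon^{-2}$ in the three cases.

*Remark 3.2* The hypotheses used in [10] lead to much smaller costs.

(i) If $x^*\in\operatorname{Fix}(S)$ solves (MVEP), then $O(\varepsilon^{-2})$ queries suffice for every cone.

(ii) If $C=\mathbb R^m_+$ and assumption (A4) of [10] is added to (B1)–(B3), then $O(m\varepsilon^{-2})$ queries suffice.

In case (i), every $\xi\in\Xi$ satisfies $\xi(f(\cdot,x^*))\le0$. In case (ii), one of the $m$ vertices of $\Xi$ does. Otherwise each coordinate of $f(\cdot,x^*)$ would be positive somewhere, and directedness would give a value in $\operatorname{int}C$.

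For such a $\xi$, the standard scalar argument applies to $G(x)=F(x)^*\xi$ (compare [4, 6]). Given $x$, put

$$y=P_X(x-G(x)/2),\qquad r=\|x-y\|,\qquad p=x-y-(G(x)-G(y))/2,$$

and project $x$ onto

$$\{z\in X:\langle p,z-y\rangle\le0,\ \|z-Tx\|\le\|z-x\|\}.$$

This set contains $x^*$, so the squared step lengths sum to at most 1. Since $\langle p,x-y\rangle\ge r^2/2$ and $\|p\|\le3r/2$, each step has length at least $\max\{r/3,\|x-Tx\|/2\}$. The scalar case of Lemma 2.1 and $\varphi\ge\xi$ give $\operatorname{res}(y)\le\varepsilon$ within $O(\varepsilon^{-2})$ steps. In case (ii), try all $m$ vertices.

## 4 Conclusions

For cones of dimension $m\ge4$, any extension of the method of [10] to the weak problems (B1)–(B3) needs a number of evaluations that is exponential in $\varepsilon^{-2}$ in the worst case. Up to a power of $\log m$, the coefficient in the exponent is given by the metric entropy of ellipsoids in an order interval. For small $\varepsilon$ and up to absolute constants, this coefficient is smallest for the orthant and largest for the Lorentz cone.

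The bounds count evaluations only, and the hard instances have dimension exponential in $n$. The lower bound proved here does not cover $m=2,3$. We also do not know whether the logarithmic gap in Corollary 3.1 can be closed for every cone.
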